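# Complete Dependence under Prescribed Marginals: From Copulas to Brownian Motion

Claude

*Autonomous unpublished manuscript*

The nonsymmetric measure of Li (2015) equals one exactly when a random variable is a function of a group of random variables. We ask whether the joint laws of all groups of $k$ variables can rule out such complete dependence. For a random vector with a density they never can: some other vector has exactly the same $k$-dimensional marginals, and any $k$ of its coordinates determine all the others. Brownian motion behaves differently. For every $k\ge2$ there is a continuous process on $[0,1]$ that has all the $k$-dimensional marginals of Brownian motion, but whose entire path is almost surely a function of its values at any $3k+1$ fixed distinct positive times. For every continuous process with these marginals, however, $\lfloor 3k/2\rfloor-1$ values fail to determine the path for almost every choice of times. The number of values needed is therefore finite, of order $k$, and strictly larger than $k$.

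## 1. Introduction

Li (2015) introduced a measure of the dependence of one random variable on a group of random variables. It is zero exactly under independence and one exactly under complete dependence. It is also the population version of the coefficient of Azadkia and Chatterjee (2021). Part of Li's motivation was that an average of bivariate measures remains bivariate in nature. This raises a basic question: how much can small groups tell us about dependence in a large one? Suppose that the law of every group of $k$ variables is known exactly. Can the whole system still be a function of a few of its members, and of how few?

For $k=1$ the answer is classical. Completely dependent copulas are dense among bivariate copulas (Kimeldorf and Sampson, 1978; Mikusiński, Sherwood and Taylor, 1992). For $k\ge2$ the prescribed marginals overlap, and the constructions known to us rely on the algebra of uniform marginals. Joffe (1974) used polynomials over a finite field to obtain $k$-wise independent variables of which any $k$ determine the rest. Kokol Bukovšek, Stopar and Trutschnig (2026) use addition modulo one to obtain a $d$-copula that has uniform $(d-1)$-marginals and is completely dependent in every direction. Fractal examples with uniform marginals appear in Gladkov, Kolesnikov and Zimin (2019) and Dietrich, Fernández Sánchez and Trutschnig (2026). For general bounded densities, Gutmann, Kemperman, Reeds and Shepp (1991) match finitely many marginals by the uniform law on a set, but that law still has a density. Our first theorem gives complete dependence for every absolutely continuous law and every $k$.

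Our second theorem concerns continuous time, where uncountably many marginals must be matched. Föllmer, Wu and Yor (2000) proved that the $k$-dimensional marginals do not characterize Brownian motion, and that a process having them can be singular to Wiener measure. We show that such a process can be recovered from any $3k+1$ of its values. We also show that here the marginals do restrict dependence, since at least $\lfloor3k/2\rfloor$ values are needed. To our knowledge, neither the finiteness of this number nor the restriction was known.

The paper is organized as follows. Section 2 states the two theorems. Section 3 reduces exact complete dependence to approximate complete dependence. Section 4 treats random vectors and sequences. Section 5 constructs the process with Brownian marginals, and Section 6 proves the lower bound. Section 7 gives some closing remarks.

## 2. Dependence measures and prescribed marginals

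For a random vector $X$ and a random variable $Y$ with continuous distribution function $F$, Li's measure is

$$\tau(X,Y)=6\int \operatorname{Var}\big(P(Y\le y\mid X)\big)\,dF(y). \tag{1}$$

It takes values in $[0,1]$, and it equals one if and only if $Y$ is almost surely a Borel function of $X$ (Li, 2015, Proposition 4.2).

Let $X=(X_t)_{t\in T}$ be a family of real random variables, and write $X_S=(X_t)_{t\in S}$. The *$k$-marginals* of $X$ are the laws of $X_S$ with $|S|\le k$. We say that $S$ *determines* $X$ if $X=g(X_S)$ almost surely for some Borel map $g$. The exceptional null set may depend on $S$.

**THEOREM 2.1.** Let $T$ be finite or countable, with $|T|>k\ge1$. Let $P$ be a law on $\mathbb R^T$ such that, for every $k$-element set $S$, the conditional law of $X_S$ given $X_{T\setminus S}$ is almost surely absolutely continuous. Then $P$ is a weak limit of laws that have the same $k$-marginals as $P$ and under which every $k$-element set determines $X$.

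The hypothesis holds for every random vector with a density. It also holds for every Markov chain with absolutely continuous finite-dimensional laws, because the conditional law then involves only the neighbors of $S$. Sets of fewer than $k$ elements cannot determine $X$, since the $k$-marginals have densities.

Following Föllmer, Wu and Yor (2000), a *weak Brownian motion of order $k$* is a continuous process on $[0,1]$ with the $k$-marginals of standard Brownian motion.

**THEOREM 2.2.** Let $k\ge2$.

(i) There is a weak Brownian motion of order $k$ that is determined by every set of $3k+1$ distinct times in $(0,1]$. Its law can be chosen in any weak neighborhood of Wiener measure.

(ii) Let $X$ be any weak Brownian motion of order $k$, and put $m=\lfloor3k/2\rfloor-1$. Let $Y$ be a random variable on the same probability space with a continuous distribution function. Then, for Lebesgue-almost every $\mathbf t\in(0,1]^m$, the vector $X_{\mathbf t}=(X_{t_1},\dots,X_{t_m})$ has a density and $\tau(X_{\mathbf t},Y)<1$.

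Let $m_k$ be the least $m$ such that some weak Brownian motion of order $k$ is determined by every set of $m$ distinct positive times. Taking $Y=X_1$ in (ii) gives

$$k<\lfloor 3k/2\rfloor\le m_k\le 3k+1\qquad(k\ge2). \tag{2}$$

The process in (i) has the bivariate copulas of Brownian motion. These satisfy $C_{su}=C_{st}*C_{tu}$ for $0<s<t<u$, where $*$ is the product of Darsow, Nguyen and Olsen (1992). More generally, any $k$ of its values, taken in time order, form a Gaussian Markov chain. Nevertheless, $3k+1$ observations in an arbitrarily short interval reveal its whole past and future.

## 3. Basic properties of complete dependence

We use two path spaces $E$, each with a metric $\rho\le1$:

- $\mathbb R^T$ with $T\subset\{1,2,\dots\}$ and $\rho(x,y)=\sum_t2^{-t}\min(1,|x_t-y_t|)$;
- the continuous functions on $[0,1]$ vanishing at $0$, with $\rho(x,y)=\min(1,\|x-y\|_\infty)$.

The laws on $E$ form a Polish space under weak convergence. This convergence is metrized by $d(Q,Q')=\sup|\int F\,dQ-\int F\,dQ'|$, where $F$ ranges over the functions that are 1-Lipschitz for $\rho$.

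**DEFINITION 3.1.** For a law $Q$ on $E$ and an $m$-tuple $\mathbf t$ of indices, let

$$D_{\mathbf t}(Q)=\inf_g E_Q\,\rho\big(X,g(X_{\mathbf t})\big), \tag{3}$$

where the infimum is over Borel maps $g:\mathbb R^m\to E$.

**PROPOSITION 3.2.** $D_{\mathbf t}(Q)=0$ if and only if $\mathbf t$ determines $X$ under $Q$. For a compact set $K$ of $m$-tuples, $D_K=\sup_{\mathbf t\in K}D_{\mathbf t}$ is upper semicontinuous.

*Proof.* If $D_{\mathbf t}(Q)=0$, then $g_n(X_{\mathbf t})\to X$ almost surely for some sequence $g_n$. Hence $X$ is almost surely a Borel function of $X_{\mathbf t}$. The converse is clear.

A Borel map $g$ is a limit in probability of finite sums $\sum_i 1_{A_i}x_i$ with $x_i\in E$. Each indicator is in turn a limit in probability of continuous functions. So the infimum in (3) may be restricted to continuous $g$. For such $g$ the expectation is jointly continuous in $(Q,\mathbf t)$. Thus $D_{\mathbf t}(Q)$ is jointly upper semicontinuous, and its supremum over a compact set of tuples is upper semicontinuous in $Q$. □

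The next step is a Baire category argument, a familiar tool for copulas (Durante, Fernández-Sánchez and Trutschnig, 2015).

**PROPOSITION 3.3.** Let $\mathcal A$ be a set of laws with common $k$-marginals, and let $\mathcal K$ be a countable family of compact sets of tuples. Suppose that $\{Q\in\mathcal A:D_K(Q)<\varepsilon\}$ is dense in $\mathcal A$ for all $K\in\mathcal K$ and $\varepsilon>0$. Then the laws under which every tuple in $\bigcup\mathcal K$ determines $X$ form a dense $G_\delta$ subset of the closure $\overline{\mathcal A}$. All of them have the same $k$-marginals as the members of $\mathcal A$.

*Proof.* The sets $\{D_K<1/j\}$ are open and dense in the Polish space $\overline{\mathcal A}$. By Baire's theorem their intersection is dense, and by Proposition 3.2 it is the set described. Marginals are preserved under weak limits. □

## 4. Random vectors and sequences

The idea is to store an approximate description of the other coordinates in the sum of the fine digits of $X_S$. As in secret sharing (Shamir, 1979), the description is invisible when one coordinate of $S$ is missing. The work lies in keeping the marginals exact for an arbitrary density.

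**PROPOSITION 4.1.** Let $|S|=k$, and write points of $\mathbb R^T$ as $(x,w)$ with $x\in\mathbb R^S$. Suppose that $Q(dx,dw)=f(x,w)\,dx\,\nu(dw)$ for a probability measure $\nu$. For every $\varepsilon>0$ there is a law $Q'\ll Q$ with the same $k$-marginals as $Q$ such that $d(Q,Q')\le2\varepsilon$ and $D_S(Q')\le3\varepsilon$.

*Proof.* Choose points $w_1,\dots,w_M$ and a Borel label $c(w)\in\{1,\dots,M\}$ such that

$$\int\rho\big((x,w),(x,w_{c(w)})\big)\,dQ<\varepsilon. \tag{4}$$

The integrand depends only on $w$. Fix an integer $q\ge M/\varepsilon$.

For $\delta>0$ and $i\in S$, let $\sigma_i$ shift the coordinate $x_i$ cyclically by $\delta/q$ within its interval $[j\delta,(j+1)\delta)$. These maps preserve Lebesgue measure and generate a group $G$ of order $q^k$. Each $\sigma_i$ adds one, modulo $q$, to the digit sum

$$Z(x)=\sum_{i\in S}\lfloor qx_i/\delta\rfloor \bmod q .$$

Put $f_\delta(x,w)=\min_{\gamma\in G}f(\gamma x,w)$. This function is $G$-invariant, and

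$$0\le f(x,w)-f_\delta(x,w)\le\sum_{v\in\{-q,\dots,q\}^k}|f(x+\delta v/q,w)-f(x,w)| .$$

By continuity of translation in $L^1$, we can fix $\delta<\varepsilon$ with $\|f-f_\delta\|_1<\varepsilon$.

Define the $G$-invariant functions

$$p_c(x)=\int_{\{c(w)=c\}}f_\delta(x,w)\,\nu(dw),\qquad p=\sum_cp_c .$$

Where $0<p(x)<\infty$, split $[0,1)$ into consecutive half-open intervals $A_c(x)$ of lengths $p_c(x)/p(x)$. Put $B_z=[z/q,(z+1)/q)$ and

$$\omega_c(x)=\frac{q\,|A_c(x)\cap B_{Z(x)}|}{|A_c(x)|},$$

with $\omega_c(x)=1$ wherever this is undefined. Summing over $c$, or over the $q$ values of $Z$, gives

$$\sum_cp_c(x)\,\omega_c(x)=p(x),\qquad \frac1q\sum_{j=0}^{q-1}\omega_c(\sigma_i^jx)=1\quad(i\in S). \tag{5}$$

Let $Q'$ have the nonnegative density

$$f'(x,w)=f(x,w)-f_\delta(x,w)+\omega_{c(w)}(x)\,f_\delta(x,w). \tag{6}$$

Since $f_\delta\le f$, we have $Q'\ll Q$. By the first identity in (5), $X_S$ has the same law under $Q$ and $Q'$. By the second, every bounded function that is invariant under one of the $\sigma_i$ has the same integral under $Q$ and $Q'$. Any other set of at most $k$ indices omits some $i\in S$. Hence all $k$-marginals agree.

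For the same reason, (4) remains true for $Q'$, and the rounded point $(\delta\lfloor x/\delta\rfloor,w)$ has the same law under both measures. The latter gives $d(Q,Q')\le2\delta$.

It remains to recover the label from $x$. Call $x$ *clear* if $B_{Z(x)}$ lies in a single interval $A_c(x)$, and denote this $c$ by $\hat c(x)$. Set $\hat c(x)=1$ otherwise. On each $\sigma_i$-orbit with $0<p<\infty$, at most $M-1$ of the $q$ points are not clear.

The last term of (6) has the invariant $x$-marginal $p$. It therefore gives mass at most $M/q\le\varepsilon$ to the points that are not clear. At clear points it is concentrated on $\{c(w)=\hat c(x)\}$. Consequently $Q'(\hat c(x)\ne c(w))\le2\varepsilon$. The map $g(x)=(x,w_{\hat c(x)})$ now shows that $D_S(Q')\le3\varepsilon$. □

*Proof of Theorem 2.1.* Let $\mathcal A$ consist of the laws $Q\ll P$ with the $k$-marginals of $P$. Each of them has the form required in Proposition 4.1 for every $S$, with $\nu$ the law of $X_{T\setminus S}$ under $P$. The resulting $Q'$ is again in $\mathcal A$. There are countably many sets $S$, so Proposition 3.3 applies. Since $P\in\mathcal A$, the theorem follows. □

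Thus, for an absolutely continuous copula, the proper marginals impose no nontrivial upper bound on Li's measure.

**COROLLARY 4.2.** Let $C$ be an absolutely continuous copula of $(U_1,\dots,U_n,V)$. Over the copulas with the same proper marginals as $C$, the values of $\tau(U,V)$ fill a closed interval with right endpoint $1$. A single such copula attains the value $1$ in all $n+1$ directions.

*Proof.* The last assertion is Theorem 2.1 with $k=n$. The class of copulas is compact and convex. Since the law of $U$ is fixed, $\tau$ is a polynomial along each segment in the class, so its range is an interval. Finally,

$$E\,P(V\le v\mid U)^2=\sup_{h\text{ continuous}}E\big[2h(U)1_{V\le v}-h(U)^2\big],$$

and each expectation on the right is continuous on the set of copulas. By Fatou's lemma $\tau$ is lower semicontinuous, so its minimum is attained. □

For regular densities, complete dependence is typical among all copulas with the given marginals.

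**COROLLARY 4.3.** Let the $d$-copula $P$ have a continuous, strictly positive density on $[0,1]^d$, and let $1\le k<d$. Among all copulas with the $k$-marginals of $P$, those in which any $k$ coordinates determine the others form a dense $G_\delta$ set.

*Proof.* It suffices to show that each $Q$ in the class lies in the set $\overline{\mathcal A}$ from the proof of Theorem 2.1. Obtain $Q_N$ and $P_N$ by spreading the mass of each cube of the grid of mesh $1/N$ uniformly over that cube. These two laws have the same $k$-marginals. The density of $P_N$ converges uniformly to that of $P$. So for $0<\varepsilon<1$ and large $N$, the measure $P+(1-\varepsilon)(Q_N-P_N)$ is nonnegative and belongs to $\mathcal A$. Let $N\to\infty$ and then $\varepsilon\to0$. □

In particular, for such marginals and any continuous cost, the multistochastic transport problem of Gladkov, Kolesnikov and Zimin (2019) has the same infimum over deterministic plans as over all plans.

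## 5. A completely dependent weak Brownian motion

Theorem 2.1 does not apply to a continuous process, because each value is determined by its neighbors. We use a different construction. We write most of the law as a finite mixture of lattice paths plus independent noise, and then thin the mixture without changing any $k$-marginal.

Let $W$ be Wiener measure, let $n$ be a large power of two, and put

$$h=n^{-1/2}\log n,\qquad \sigma^2=\frac1{8n},\qquad \eta=\frac{\sigma}{\log n}.$$

For $y\in\mathbb R^n$, let $\Lambda y$ be the piecewise linear path with value $y_j$ at time $j/n$, where $y_0=0$. Let $w$ be the density of the Brownian values at the times $1/n,2/n,\dots,1$. Brownian motion is the linear interpolation of these values plus an independent process $\beta$, which consists of independent Brownian bridges on the $n$ grid intervals.

The following proposition uses Gaussian smoothing of a lattice, as in Micciancio and Regev (2007).

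**PROPOSITION 5.1.** There are independent random vectors $L\in\eta\mathbb Z^n$ and $U\in[-h,h]^n$ such that $U$ has a continuous density $\kappa$ on $\mathbb R^n$ and, uniformly in $y$ as $n\to\infty$,

$$\sum_\ell P(L=\ell)\,\kappa(y-\ell)\le(1+o(1))\,w(y). \tag{7}$$

*Proof.* The covariance matrix $\Sigma$ of $w$ satisfies $y^\top\Sigma^{-1}y=n\sum_j(y_j-y_{j-1})^2\le4n|y|^2$. Hence $\Sigma'=\Sigma-\sigma^2I\ge\sigma^2I$. Let $v$ and $\gamma$ be the centered Gaussian densities with covariances $\Sigma'$ and $\sigma^2I$. Then

$$v(x)\gamma(y-x)=w(y)\,u_y(x),$$

where $u_y$ is a Gaussian density with covariance $(\Sigma'^{-1}+\sigma^{-2}I)^{-1}\ge\sigma^2I/2$. Poisson summation gives

$$\Big|\eta^n\sum_{\ell\in\eta\mathbb Z^n}u_y(\ell)-1\Big|\le\Big(\sum_{j\in\mathbb Z}e^{-\pi^2j^2\log^2n}\Big)^n-1=o(1).$$

So $\eta^n\sum_\ell v(\ell)\gamma(y-\ell)=(1+o(1))w(y)$ uniformly in $y$. Integration over $y$ yields $\eta^n\sum_\ell v(\ell)=1+o(1)$.

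Take $P(L=\ell)$ proportional to $v(\ell)$. Take $\kappa$ proportional to $\gamma\chi$, where $\chi$ is continuous with values in $[0,1]$, equals one on $[-h/2,h/2]^n$, and vanishes outside $[-h,h]^n$. Since $\int\gamma\chi\ge1-2ne^{-\log^2n}$, we obtain (7). □

Let $\mathcal A$ be the set of laws of weak Brownian motions of order $k$ of the form $\varphi W$, where $\varphi$ is a bounded, uniformly continuous function of the values at finitely many dyadic times and $\inf\varphi>0$. This set contains $W$. Put $m=3k+1$ and

$$K_\Delta=\{\mathbf t\in[\Delta,1]^m:\ |t_i-t_j|\ge\Delta\text{ for }i\ne j\}.$$

**PROPOSITION 5.2.** For $Q\in\mathcal A$, $\Delta>0$ and $0<\varepsilon<1/2$, there is $Q'\in\mathcal A$ with $d(Q,Q')\le7\varepsilon$ and $D_{K_\Delta}(Q')\le7\varepsilon$.

*Proof.* Write $Q=\varphi W$. Choose paths $x_1,\dots,x_M$ whose $\varepsilon$-balls in the supremum norm together have $Q$-probability greater than $1-\varepsilon$. We keep these fixed and let $n\to\infty$. No estimate below depends on $\mathbf t\in K_\Delta$. For large $n$, $\varphi$ depends only on the grid values.

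Let $V=\Lambda U+\beta$, with $L$, $U$ and $\beta$ independent. Let $W_\ell$ be the law of $\Lambda\ell+V$. At a path with grid values $y$, the density of $W_\ell$ with respect to $W$ is $\kappa(y-\ell)/w(y)$. This is a continuous function of $y$ with compact support. The Brownian bridge tail bound gives

$$P(\|V\|_\infty>2h)\le2ne^{-2\log^2n}=o(1). \tag{8}$$

By (7), the law of $\tilde X=\Lambda L+V$ is at most $(1+o(1))W$. In particular, its total variation distance from $W$ tends to zero.

*Step 1: a finite mixture inside $Q$.* Call $\ell\in\eta\mathbb Z^n$ *good* if $\max_j|\ell_j-\ell_{j-1}|\le3h$ and $\|\Lambda\ell-x_c\|_\infty\le2\varepsilon$ for some $c$. The least such $c$ is the *label* of $\ell$. Let $\mathcal L_c$ be the finite set of good points with label $c$. For good $\ell$ put

$$a_\ell=(1-\varepsilon)\,\varphi(\Lambda\ell)\,P(L=\ell).$$

By (7) and the uniform continuity of $\varphi$, the density of $\sum_\ell a_\ell W_\ell$ with respect to $W$ is at most $(1-\varepsilon)(\varphi+o(1))(1+o(1))$. Since $\inf\varphi>0$, for large $n$ we have

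$$Q_0:=Q-\sum_\ell a_\ell W_\ell\ \ge\ \tfrac{\varepsilon}{2}\,Q. \tag{9}$$

For large $n$, the point $L$ is good whenever three events occur: $\tilde X$ lies in one of the $\varepsilon$-balls, its grid increments are at most $h$ in absolute value, and $\|V\|_\infty\le2h$. The last two have probability $1-o(1)$. Moreover $\varphi(\Lambda L)=\varphi(\tilde X)+o(1)$ uniformly. Thus $\sum_\ell a_\ell>(1-\varepsilon)^2$ for large $n$, and $Q_0$ has mass less than $2\varepsilon$.

*Step 2: thinning.* We use a device of Koller and Megiddo (1994) for constructing small sample spaces. A *pattern* consists of indices $j_1,\dots,j_k$ together with values of the $k$ pairs $(\ell_{j_i-1},\ell_{j_i})$. On good points each pair takes $O(\eta^{-1}\cdot h\eta^{-1})=O(n^{1/2}\log^3n)$ values. The number of patterns is therefore

$$N=O\big(n^{3k/2}\log^{3k}n\big). \tag{10}$$

For each label $c$, consider the nonnegative weights on $\mathcal L_c$ that give every pattern the same mass as the restriction of $a$ to $\mathcal L_c$. These constraints also fix the total mass. The weights thus form a bounded polytope, cut out of the nonnegative orthant by at most $N$ linear equations. Every vertex has at most $N$ nonzero entries.

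The restriction of $a$ is a convex combination of vertices, so it is the mean of a random vertex. Draw $R=\lceil\log^2n\rceil$ independent copies of this random vertex, and define $b$ on $\mathcal L_c$ as their average. Do this independently for the different labels. Then $b$ has at most $MRN$ nonzero entries. Set

$$Q'=Q_0+\sum_\ell b_\ell W_\ell . \tag{11}$$

Under $W_\ell$, the law of the values at any $k$ times depends on $\ell$ only through the pairs belonging to the grid intervals containing those times. The weights $a$ and $b$ agree on all patterns. Hence $Q'$ and $Q$ have exactly the same $k$-marginals. By (9) and the form of the densities of the $W_\ell$, we have $Q'\in\mathcal A$.

The weights $a$ and $b$ also give the same mass to each label. By (8), for $\ell\in\mathcal L_c$ the law $W_\ell$ is concentrated within distance $3\varepsilon$ of $x_c$, up to probability $o(1)$. Therefore $d(Q,Q')\le6\varepsilon+o(1)$.

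*Step 3: different labels are rarely confused.* This is a random coding argument. For $\mathbf t\in K_\Delta$ put $j_i=\lceil nt_i\rceil$. Let $H_{c,\mathbf j}$ be the set of $\ell\in\mathcal L_c$ for which some $\ell'$ with $b_{\ell'}>0$ and a label other than $c$ satisfies

$$\max_{i\le m}|\ell_{j_i}-\ell'_{j_i}|\le10h. \tag{12}$$

For fixed $\ell'$, the $a$-mass of the points $\ell$ satisfying (12) is at most

$$\|\varphi\|_\infty\,P\Big(\max_i|\tilde X_{j_i/n}-\ell'_{j_i}|\le11h\Big)=O(h^m).$$

Here we used (7) and the bounded Brownian density at the times $j_i/n$, which are at least $\Delta/2$ from each other and from zero. By (10) and $m=3k+1$,

$$a(H_{c,\mathbf j})=O(RNh^m)=O\big(n^{-1/2}\log^{6k+3}n\big)=o(1). \tag{13}$$

Condition on the vertices drawn for the labels other than $c$. Then $H_{c,\mathbf j}$ is fixed, and $b(H_{c,\mathbf j})$ is the average of $R$ independent variables in $[0,1]$ with mean $a(H_{c,\mathbf j})$. By Hoeffding's inequality, it exceeds its mean by more than $\varepsilon/M$ with probability at most $e^{-2R\varepsilon^2/M^2}$.

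There are at most $Mn^m$ pairs $(c,\mathbf j)$, and $R\ge\log^2n$. For large $n$ we can therefore fix an outcome such that

$$\sum_cb(H_{c,\mathbf j})\le\varepsilon+o(1)\quad\text{simultaneously for all }\mathbf t\in K_\Delta. \tag{14}$$

*Step 4: decoding.* Given $X_{\mathbf t}$, take the first $\ell'$, in some fixed order, with $b_{\ell'}>0$ and $\max_i|X_{t_i}-\ell'_{j_i}|\le5h$. Return the path $x_c$, where $c$ is the label of $\ell'$. Return $x_1$ if there is no such $\ell'$.

Suppose that $X=\Lambda\ell+V$, where $b_\ell>0$, $\ell\in\mathcal L_c\setminus H_{c,\mathbf j}$ and $\|V\|_\infty\le2h$. Then $\ell$ itself passes the test. Every $\ell'$ that passes satisfies (12), so it has label $c$. The returned path is therefore within $3\varepsilon$ of $X$.

By (8), (14) and the bound on the mass of $Q_0$, the remaining cases in (11) have probability at most $3\varepsilon+o(1)$. Hence $D_{K_\Delta}(Q')\le6\varepsilon+o(1)$. □

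*Proof of Theorem 2.2(i).* Apply Proposition 3.3 to $\mathcal A$ and the nonempty sets $K_{1/j}$, which cover all tuples of $3k+1$ distinct positive times. Its hypothesis holds by Proposition 5.2, and $W\in\mathcal A$. □

## 6. A restriction imposed by Brownian marginals

The lower bound adapts the orthogonality argument behind the bound of Rao (1947) for orthogonal arrays. The variables $e^{i\xi X_t}$ decorrelate over times of order $\xi^{-2}$, and this is visible in the prescribed marginals. A fixed random variable can therefore be correlated with few of them.

In this section $X$ is a weak Brownian motion of order $k\ge2$, and

$$a=\lfloor k/2\rfloor,\qquad b=\lceil k/2\rceil,\qquad m=\lfloor3k/2\rfloor-1=2a+b-1 .$$

Let $J=J_1\times\dots\times J_m$, where the $J_j$ are closed subintervals of $(0,1]$ at distance at least $\Delta\in(0,1]$ from each other and from zero. Put $I_1=\{|\xi|<2\}$ and $I_N=\{N\le|\xi|<2N\}$ for $N=2,4,8,\dots$. Constants $C$ depend only on $k$ and $\Delta$.

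**PROPOSITION 6.1.** For every complex random variable $g$ with $|g|\le1$ and all $N_1,\dots,N_m\in\{1,2,4,\dots\}$,

$$\int_J\int_{I_{N_1}\times\dots\times I_{N_m}}\big|E\big[g\,e^{i\xi\cdot X_{\mathbf t}}\big]\big|^2\,d\xi\,d\mathbf t\le\frac{C}{\max_jN_j}. \tag{15}$$

*Proof.* Relabel the coordinates so that $N_1\ge\dots\ge N_m$. Fix $t_j$ for $j>a$ and $\xi_j$ for $j>b$. Write $z=(t_1,\dots,t_a,\xi_1,\dots,\xi_b)$ for the remaining variables, and put

$$e_z=\exp\Big(i\sum_{j\le b}\xi_jX_{t_j}\Big).$$

The product $e_z\overline{e_{z'}}$ involves at most $a+b=k$ times. Its expectation is therefore the Brownian one, namely $e^{-v/2}$, where

$$v=\int_0^1F(s)^2\,ds,\qquad F(s)=\sum_{j\le b}\big(\xi_j1_{s<t_j}-\xi_j'1_{s<t_j'}\big).$$

Here $t_b'=t_b$ if $b>a$.

Let $F_j^-$ and $F_j^+$ be the values of $F$ just to the left and right of $J_j$. Each is either zero or is taken on a subinterval of $[0,1]$ of length at least $\Delta$. Hence $(F_j^\pm)^2\le v/\Delta$. We have $\xi_j-\xi_j'=F_j^--F_j^+$. Between $t_j$ and $t_j'$, the function $F$ equals $F_j^++\xi_j$ or $F_j^+-\xi_j'$. It follows that both $(\xi_j-\xi_j')^2$ and $|t_j-t_j'|\min(\xi_j^2,\xi_j'^2)$ are at most $4v/\Delta$. Adding $k$ such inequalities gives

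$$v\ge\frac{\Delta}{4k}\Big(\sum_{j\le b}(\xi_j-\xi_j')^2+\sum_{j\le a}|t_j-t_j'|\min(\xi_j^2,\xi_j'^2)\Big). \tag{16}$$

The minimum is at least $N_j^2$ when $N_j\ge2$. When $N_j=1$ we use only $|J_j|\le1$. Integration now yields

$$\sup_z\int\big|E[e_z\overline{e_{z'}}]\big|\,dz'\le A:=C\,(N_1\cdots N_a)^{-2}.$$

By Schur's test, $E|\int u(z)e_z\,dz|^2\le A\int|u|^2dz$ for square-integrable $u$. By duality, $\int|E[Ge_z]|^2dz\le A\,E|G|^2$ for square-integrable $G$.

Apply this with $G=g\exp(i\sum_{j>b}\xi_jX_{t_j})$, and integrate over the variables that were fixed. There are $m-b=2a-1$ fixed frequencies, each ranging over a set of length at most $4N_a$. The left side of (15) is thus at most

$$C\,\frac{N_a^{2a-1}}{(N_1\cdots N_a)^2}\le C\,\frac{N_a}{N_1^2}\le\frac{C}{N_1}. \qquad\square$$

*Proof of Theorem 2.2(ii).* Countably many boxes $J$ cover the tuples of distinct positive times, so it suffices to treat one box. There are at most $m(r+1)^{m-1}$ choices of $(N_1,\dots,N_m)$ with maximum $2^r$. The bounds (15) are therefore summable, and the contribution of large frequencies is small uniformly over $|g|\le1$.

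First take $g=1$. For almost every $\mathbf t$, the characteristic function of $X_{\mathbf t}$ is square integrable. So $X_{\mathbf t}$ has a density $p_{\mathbf t}\in L^2$.

Next take $g_n=\exp(2\pi i\,nF_Y(Y))$, where $F_Y$ is the distribution function of $Y$. These variables are orthonormal, so $E[g_ne^{i\xi\cdot X_{\mathbf t}}]\to0$ for all $\mathbf t$ and $\xi$. Bounded convergence on bounded sets of frequencies and the uniform tail bound give

$$\int_J\Phi_n(\mathbf t)\,d\mathbf t\to0,\qquad\text{where }\ \Phi_n(\mathbf t)=\int_{\mathbb R^m}\big|E\big[g_ne^{i\xi\cdot X_{\mathbf t}}\big]\big|^2d\xi .$$

By Fatou's lemma, $\liminf_n\Phi_n(\mathbf t)=0$ for almost every $\mathbf t$.

Suppose that $p_{\mathbf t}\in L^2$ exists and that $Y$ is almost surely a function of $X_{\mathbf t}$. Then $g_n$ is a function of $X_{\mathbf t}$ of modulus one. Plancherel's theorem gives $\Phi_n(\mathbf t)=(2\pi)^m\|p_{\mathbf t}\|_2^2>0$ for every $n$. This can happen only for $\mathbf t$ in a null set. Hence $\tau(X_{\mathbf t},Y)<1$ for almost every $\mathbf t$. □

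## 7. Conclusion

For a random vector with a density, the laws of all groups of $k$ variables are compatible with complete dependence of the whole vector on each such group. No measure that characterizes complete dependence, including Li's, can therefore be bounded away from one using the proper marginals of such a vector. Even the $k$-marginals of Brownian motion are compatible with a path that is a function of any $3k+1$ of its values. In that case, however, the marginals force at least $\lfloor3k/2\rfloor$ values to be needed.

We have not determined the exact value of $m_k$, and the bounds in (2) differ asymptotically by a factor of two. The existence proofs use Baire's theorem and give no formula for the dependence. Closing the gap and finding an explicit process are the natural next problems.
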